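# Worst-Case Cost of Inexact Subproblem Solutions in the SMO Algorithm for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Takahashi, Guo and Nishi proved that sequential minimal optimization (SMO) for support vector regression terminates under two conditions: only τ-violating pairs are selected, and a step halts at a kink of the objective function whenever the slope beyond it is at most τ. We determine what these conditions can cost in exact arithmetic. Let $l$ be the number of samples, $C$ the penalty parameter, $\varepsilon$ the tube parameter and $\kappa$ a bound on squared distances in feature space. For $l\ge31$, $\tau\le\varepsilon$ and $\kappa C/\tau\ge5000(\varepsilon/\tau)^2$, we construct a training set on which SMO with exact steps and maximal violating pairs, started at zero, stops after seven iterations. Under the two conditions, every sequence of pairs needs $\Omega(l^2\kappa C/\tau)$ iterations from the same start. Such a set exists for every positive threshold at the kink. For the threshold τ, the order is optimal among problems with initial violation at most $2^l\tau$. If pairs with violation above $\tau/2$ are admitted, $O(l\kappa C/\tau)$ iterations suffice for these problems.**

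***Index Terms*— support vector regression, sequential minimal optimization, iteration complexity, lower bound, working set selection**

## I. Introduction

Sequential minimal optimization (SMO) [1] trains a support vector machine by changing two dual variables at a time. For classification, it terminates for every tolerance $\tau>0$, provided that each selected pair violates the optimality condition by more than $\tau$ [2], [3].

For support vector regression (SVR), the dual problem can be written with one variable per sample, and the objective function then has a kink wherever a variable is zero [4]. The methods of [4], [5] minimize exactly along the selected direction, so a variable may *jump* across zero. LIBSVM [6] works with two nonnegative variables per sample and never jumps. Liao, Lin and Lin [7] gave theoretical and experimental evidence that the two approaches need similar numbers of iterations.

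Takahashi, Guo and Nishi [8] extended the termination theorem to the formulation with kinks. For this purpose they introduced an inexact solver, which jumps only if the slope beyond the kink exceeds $\tau$. In their experiments it performed like the exact solver, which they attributed to the rarity of jumps. They also stressed the influence of pair selection on speed and proposed examining newer rules [9]–[11]. Their theorem gives no iteration bound. It therefore leaves open how much the inexact solver can lose, and whether better selection can recover the loss.

Quantitative results on SMO mostly concern particular rules. Polynomial bounds for reaching a given objective value are proved in [10], [12], [13]. Kao *et al.* [14] explained why the iteration count grows with the penalty parameter for linear kernels. Steps that merely move a tiny mass between two variables are a known obstacle to such analyses. They are the swap steps of Lacoste-Julien and Jaggi [15], and Ramesh *et al.* [16] discuss the difficulty of counting them for greedy SMO. We know of no published lower bound that compares subproblem solvers over all choices of pairs.

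We show that a single suppressed jump can turn a run of seven iterations into one of $\Omega(l^2\kappa C/\tau)$ iterations, in the parameter range given in the abstract. The bound holds for every sequence of $\tau$-violating pairs, even one computed with knowledge of the solution. Lowering the threshold at the kink to another positive value does not help. We also prove a matching upper bound when the initial violation is at most $2^l\tau$, and show that one factor $l$ is caused by the restriction to $\tau$-violating pairs.

Section II fixes the problem and the solvers. Sections III and IV contain the lower and upper bounds. Section V draws consequences for implementations, and Section VI concludes.

## II. SMO Algorithm for SVR

### A. Dual Problem and Violating Pairs

Let $\{(x_i,y_i)\}_{i=1}^l$ be training samples and let $k_{ij}=\phi(x_i)\cdot\phi(x_j)$ be a positive semidefinite kernel matrix. We assume throughout that

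$$\eta_{ij}:=\|\phi(x_i)-\phi(x_j)\|^2\le\kappa\quad\text{for all }i,j. \tag{1}$$

*Problem 1:* Minimize
$$W(\beta)=-\sum_i y_i\beta_i+\varepsilon\sum_i|\beta_i|+\frac12\sum_{i,j}k_{ij}\beta_i\beta_j$$
subject to $\sum_i\beta_i=0$ and $-C\le\beta_i\le C$.

We call $-C$, $0$ and $C$ *breakpoints*. A variable is *free* if it is not at a breakpoint. Put
$$w=\sum_j\beta_j\phi(x_j),\qquad g_i=\phi(x_i)\cdot w-y_i,\qquad h_i^\pm=g_i\pm\varepsilon,$$
and
$$D_i^-=\begin{cases}h_i^+,&\beta_i>0\\ h_i^-,&-C<\beta_i\le0\\-\infty,&\beta_i=-C\end{cases}\qquad
D_i^+=\begin{cases}+\infty,&\beta_i=C\\ h_i^+,&0\le\beta_i<C\\ h_i^-,&\beta_i<0.\end{cases}$$

The *violation* of an ordered pair $(i,j)$ is $D_i^--D_j^+$. The pair is *$\tau$-violating* if this exceeds $\tau$. Let $v(\beta)$ be the largest violation. A pair attaining it is a *maximal violating pair*.

### B. Subproblem Solvers

A step of *length* $t$ on $(i,j)$ subtracts $t$ from $\beta_i$ and adds $t$ to $\beta_j$. We call $i$ the *source* and $j$ the *sink*. The resulting decrease of $W$ is the *gain* $\Gamma(t)$. It is concave, and its right derivative is the current violation of $(i,j)$. This derivative decreases at rate $\eta_{ij}$ and drops by $2\varepsilon$ whenever one of the two variables arrives at zero.

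*Solver $S_\sigma$* ($0\le\sigma\le\infty$): Given a pair with positive violation, start from $t=0$.

Step 1: Increase $t$ until the violation becomes zero or one of the two variables arrives at a breakpoint.

Step 2: If the violation now exceeds $\sigma$, return to Step 1. Otherwise stop.

Each execution of Step 1 is a *piece*. A step has at most three pieces, and it is a *jump* if it has more than one. The solver $S_0$ is exact [8, Algorithm 2]. The solver $S_\tau$ is the one for which termination was proved [8, Algorithm 3]. The solver $S_\infty$ is the update without jumps used in LIBSVM.

### C. SMO Algorithm

*Algorithm 1:* Start from a feasible $\beta$. While $v(\beta)>\tau$, choose a $\tau$-violating pair and apply the solver to it.

A *run* is any sequence of iterations allowed by this description. All arithmetic is exact.

## III. Lower Bound for Algorithm 1

Our main result is the following.

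*Theorem 1:* Let $l\ge31$, $0<\sigma\le\tau\le\varepsilon$ and $\kappa C/\tau\ge5000(\varepsilon/\tau)^2$. There are $l$ training samples which, with the linear kernel, satisfy (1) and $v(0)<2\tau$, and for which Algorithm 1 started at $\beta=0$ behaves as follows.

1) With $S_0$ and maximal violating pairs, it stops after seven iterations, exactly one of which is a jump.
2) With $S_{\sigma'}$ for any $\sigma'\in[\sigma,\infty]$, every run has at least $10^{-6}\,l^2\kappa C/\tau$ iterations.

Both statements persist under sufficiently small perturbations of the targets and of the positive semidefinite kernel matrix.

We prescribe a route for the weight vector along which the $\tau$-violating pair is essentially unique. The route enters a cycle of $\Theta(l)$ edges. All but four of these edges shuttle small masses back and forth. The other four advance variables toward their bounds, slowly enough to allow $\Theta(l\kappa C/\tau)$ laps. Near the beginning of the route there is an exit that only the exact solver can take.

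### A. Normalization

For $a,b>0$, multiply the targets and $\varepsilon,\tau,\sigma$ by $a$, multiply $\beta$ and $C$ by $b$, and multiply the inputs by $\sqrt{a/b}$. This maps runs to runs and preserves $\kappa C/\tau$ as well as
$$\rho:=\varepsilon/\tau\ge1,\qquad s:=\sigma/\tau\in(0,1].$$
Define
$$m=\Big\lfloor\frac{l-11}{20}\Big\rfloor,\qquad M=\Big\lfloor\frac{\kappa C}{1008\,\tau}\Big\rfloor,\qquad N^*=4Mm^2.$$
The hypotheses give $m\ge l/50$, $M\ge3\rho^2$ and $M\ge\kappa C/(1260\tau)$. Hence $N^*\ge10^{-6}l^2\kappa C/\tau$. Next let
$$r_k=2^{k-m}\quad(0\le k\le m),\qquad c_0=(7-r_0)^2+r_0^2,\qquad t_0=\frac{c_0-1}{4},$$
so that $42.5\le c_0<49$.

By scaling we may take $C=3t_0M\in(31M,36M)$ and give $\tau$ any value in $(7,8)$. That value will be fixed after Lemma 1. In these units,
$$\kappa\ge196,\qquad 7\rho\le\varepsilon\le8\rho,\qquad s<\sigma. \tag{2}$$

### B. Construction of the Samples

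The route consists of points called *stations*, joined by directed *edges*. Each edge has a source $i$, a sink $j$ and a length $t$, and its end minus its start equals $t(x_j-x_i)$. Each sample has a *sign* $\chi_i\in\{+1,-1\}$ and an affine *level function* $L_i(z)$ with gradient $x_i$. Unless stated otherwise, $\chi_i=+1$ and $L_i(z)=x_i\cdot z$. A *fresh* vector is a unit vector orthogonal to all vectors introduced earlier.

*1) Sites.* Take fresh vectors $u,e_0,\dots,e_m,p_0,\dots,p_{m-1},q$. The *sites* are the samples $A_k,B_k$ $(0\le k<m)$ and $T$, with inputs
$$x_{A_k}=a_k+\sqrt3\,p_k,\qquad x_{B_k}=-a_k+\sqrt3\,p_k,\qquad x_T=3q,$$
where $a_k=u+e_k-2e_{k+1}$. These inputs have norm 3, and no two are parallel.

Put $o_T=-(2\varepsilon-4+s)q/3$, and $o_S=0$ for every other site $S$. The level function of a site is $L_S(z)=x_S\cdot(z-o_S)$.

*2) Shuttle edges.* Let
$$P_k=(4-r_k)u+r_ke_k\quad(0\le k\le m),\qquad \delta_k=r_k/2\le1/4\quad(0\le k<m).$$
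Then $P_k-P_{k+1}=2\delta_ka_k$. The edge $P_k\to P_{k+1}$ has source $A_k$ and sink $B_k$. The edge $-P_k\to-P_{k+1}$ has source $B_k$ and sink $A_k$. Both have length $\delta_k$.

*3) Loading edges.* Each site $S$ in the list $T,A_0,\dots,A_{m-1}$ gets two edges, with parameters
$$(\xi,t)=(-1,\ 2/5)\qquad\text{and}\qquad(\xi,t)=(+1,\ 2/5-\delta).$$
Here $\delta=0$ for $T$ and $\delta=\delta_k$ for $A_k$.

For each such edge, take a fresh vector $e$, put $\lambda=\sqrt{8/t-9}\in[\sqrt{11},7)$, and introduce a *helper* sample with input $\xi\lambda e$ and sign $\xi$. The edge has length $t$ and leads from $X$ to $Y$, where
$$X=o_S+\frac{4\xi}{9}x_S-\frac4\lambda e,\qquad
Y=X+t(\lambda e-\xi x_S)=o_S+(4-9t)\Big(\frac{\xi}{9}x_S+\frac1\lambda e\Big). \tag{3}$$
Note that $0<4-9t<3$. For $\xi=-1$ the helper is the source and $S$ is the sink. For $\xi=+1$ the roles are reversed. Together the two edges leave the mass $\delta$ at $S$.

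*4) Connectors.* Arrange the loading edges in the order just given, followed by the paths $P_0\to\dots\to P_m$ and $-P_0\to\dots\to-P_m$. We join the end $Y$ of each item to the start $X'$ of the next, and we join $Y=-P_m$ to $X'=P_0$.

To do so, let $e$ be the vector in (3) if $Y$ ends a loading edge, and let $e=\pm e_m$ if $Y=\pm P_m$. Put $b=Y\cdot e\in(0,1]$ and take a fresh vector $f$. The *connector* consists of the two edges
$$Y\to Z\to X',\qquad Z=Y-be+\gamma f.$$
We use $\gamma=17\rho$ for the connectors that follow the two loading edges of $T$. For all others we use $\gamma^2=2c_0-3\in[82,95)$.

A connector edge with start $V$ and displacement $F$ has length $|F|^2/8$ and gets two new samples. Its source has sign $-1$, input $-4F/|F|^2$ and level function
$$4-\frac{4\,F\cdot(z-V)}{|F|^2}. \tag{4}$$
Its sink has sign $+1$, the opposite input and the opposite level function. Each of the eight samples belonging to the connectors that leave $\pm P_m$ is included in $m$ identical copies.

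*5) Targets.* We have used $20m+11$ samples. Add samples with input 0 until there are $l$. All inputs have norm less than 7, so (1) holds by (2).

Let $z_0$ be the first station and put $y_i=\chi_i\varepsilon-L_i(z_0)$. Then
$$h_i^{\chi_i}=L_i(z_0+w). \tag{5}$$
We call these data *nominal*.

*6) Exit.* Let $X^\circ$ be the seventh station, which is the start of the first loading edge of $A_0$. We add one station off the route:
$$X^*=X^\circ+\frac{s}{18}(x_{A_0}-x_T).$$
The first six stations are *early*. All others, including $X^*$, are *late*.

The *level* of sample $i$ at a station $z$ is $L_i(z)$, with one exception. At late stations, the level of $T$ is defined as
$$L_T(z)-2\varepsilon=x_T\cdot z-4+s,$$
which corresponds to $h_T^-$.

### C. Analysis of the Runs

*Lemma 1:* At each station of the route, all copies of the source of the outgoing edge have level $4$, all copies of its sink have level $-4$, and all other levels lie in $(-4,4)$. At $X^*$, one helper has level $4$ and all other levels lie in $(-4,4)$.

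*Proof:* Consider first $A_k$ and $B_k$. The product $a_k\cdot P_j$ equals $4$ for $j=k$, equals $4-3r_j$ for $j=k+1$, and equals $4-r_j$ otherwise. This proves the claim at $\pm P_j$. At the two stations $Z=\pm3u+\gamma f$, their levels are $\pm3$.

Every other station has the form $o_S+c\,x_S+z'$, where $S$ is a site and $z'$ is orthogonal to the inputs of all $A_k$ and $B_k$. Here $|c|\le4/9$, with equality only at the start of a loading edge of $S$. Since $|x_S\cdot x_{S'}|<9$ for distinct sites, the claim for $A_k$ and $B_k$ follows.

At an early station the level of $T$ is $9c$, as required. At a late station it is $-4+s$, except at $X^*$, where it is $-4+s/2$.

A helper has level $-4\xi$ at its station $X$ and level $\xi(4-9t)$ at its station $Y$. It has level zero elsewhere, except that the first helper of $A_0$ has level 4 at $X^*$. The samples with input 0 always have level zero.

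For a connector edge, (4) shows that it suffices to prove
$$0<F\cdot(z-V)<2|F|^2\quad\text{for every station }z\ne V. \tag{6}$$

For the edge $Y\to Z$, this is clear at $z=Z$. Every station $z\ne Y$ satisfies $-2<z\cdot e<b$. When $e=\pm e_m$, this uses the fact that $|c\,x_S\cdot e_m|\le8/9$. Hence, for $z\ne Y,Z$,
$$F\cdot(z-Y)=b\,(b-z\cdot e)\in(0,3),$$
and (6) holds.

For the edge $Z\to X'$, let $\pi$ delete the coordinates along all the vectors $f$. For $z\neq Z$,
$$F\cdot(z-Z)=\gamma^2+(X'-\pi Z)\cdot(\pi z-\pi Z).$$
Since $|F|\ge\gamma$, it suffices to show that the last product has absolute value less than $\gamma^2$. All stations satisfy $|\pi z|\le8\rho$, which gives the bound $256\rho^2$. This settles the two connectors with $\gamma=17\rho$. For the others, $X'-\pi Z$ is orthogonal to $q$. After the $q$-coordinate is also deleted, every station has norm at most 4, which gives the bound $64<\gamma^2$. ■

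The levels depend on $\tau$ only through $\varepsilon$. They are continuous in $\varepsilon$, and Lemma 1 holds on the whole compact interval $[7\rho,8\rho]$. Hence there is $\mu\in(0,1)$, independent of $\tau$, such that every level placed in $(-4,4)$ by Lemma 1 lies in $[-4+\mu,4-\mu]$. We now fix
$$8-\mu<\tau<8. \tag{7}$$

An *ideal state* is a vector $\bar\beta$ obtained from 0 by following the route. On each edge, its length is transferred from its source to its sink, using any copies that have not reached $\pm C$. In an ideal state, $z_0+w$ is the current station.

The *room* of a source $i$ is $\beta_i$ if $\chi_i=+1$, and $\beta_i+C$ otherwise. Every sink $j$ of an edge has sign $+1$, and its room is $C-\beta_j$.

*Lemma 2:* The route can be followed for at least $N^*$ edges, however the copies are chosen. Along it $\chi_i\bar\beta_i\ge0$ for all $i$, and the length of each edge equals
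$$\min\{8/\eta_{ij},\ \text{room of the source }i,\ \text{room of the sink }j\}. \tag{8}$$

*Proof:* A loading edge has $8/\eta_{ij}=8/(9+\lambda^2)=t$, and both rooms are at least $t$. On a shuttle edge, the source holds exactly $\delta_k$, the sink is at zero, and $8/\eta_{ij}=1/3>\delta_k$.

A connector edge has $8/\eta_{ij}=|F|^2/8$. Outside the cycle it is used only once, and
$$|F|^2/8\le(289+256)\rho^2/8<C.$$
On the cycle, $|F|^2$ equals $\gamma^2+1$ or $\gamma^2+c_0$, so the length is $t_0$ or $3t_0/2$. Each copy therefore serves exactly $3M$ or $2M$ times before reaching its bound. This allows $2Mm$ laps of $2m+4$ edges each. ■

Now let the targets and kernel entries differ from their nominal values by at most $\omega$. We say that $\beta$ *tracks* an ideal state $\bar\beta$ if $\beta=\bar\beta+O(\omega)$ and $\chi_i\beta_i\ge0$ for all $i$. The constants in $O(\omega)$ may depend on the nominal problem and may grow with each iteration. Since we consider at most $N^*$ iterations, one sufficiently small $\omega$ serves for all runs.

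*Lemma 3:* Let $\omega$ be sufficiently small, and let $\beta$ track an ideal state reached after fewer than $N^*$ edges. Then $v(\beta)>\tau$. After one iteration with $S_{\sigma'}$, $\sigma'\ge\sigma$, the new point tracks either the same ideal state or one that is one edge further. At early stations this holds for every $\sigma'\ge0$.

*Proof:* The sign condition gives $D_i^-\le h_i^{\chi_i}\le D_i^+$. By (5),
$$D_i^-\le(\text{level of }i)+O(\omega),\qquad D_i^+\ge(\text{level of }i)-O(\omega). \tag{9}$$
The only exception is the first inequality for $i=T$, when the station is late and $\beta_T>0$.

By Lemma 2, the outgoing edge has a source and a sink with positive ideal room. Their violation at $\beta$ is $8+O(\omega)>\tau$, so $v(\beta)>\tau$. By Lemma 1, (7) and (9), every $\tau$-violating pair is of one of the following two kinds.

*a) It consists of copies of the source and the sink of the outgoing edge.* Both actual rooms are positive, since otherwise the violation would be at most $8-2\varepsilon+O(\omega)<0$. The violation is therefore $8+O(\omega)$. This is less than $2\varepsilon$, so no solver jumps.

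The step length is the minimum of the two actual rooms and the violation divided by $\eta_{ij}$. It preserves the sign condition and differs from (8) by $O(\omega)$. If both ideal rooms are positive, we advance the ideal state using these copies. Otherwise the length is $O(\omega)$, and we keep the ideal state.

*b) The station is late, $\beta_T>0$, and the pair is $(T,j)$.* Since $\bar\beta_T=0$, the first piece has length at most $\beta_T=O(\omega)$. It preserves the sign condition. A second piece is possible only if $\beta_T$ or $\beta_j$ has arrived at zero.

If $\beta_T$ has arrived at zero, the violation is $h_T^--D_j^+$. If only $\beta_j$ has, then $\chi_j=-1$ and the violation is $h_T^+-h_j^+=h_T^--h_j^-$. In both cases it is at most
$$(-4+s)+4+O(\omega)<\sigma$$
by (2). So the solver stops, and we keep the ideal state. ■

*Proof of Theorem 1:* Take the nominal data and lower the target of the second helper of $T$ by a small $\omega>0$. Then $v(0)=8<2\tau$. By Lemma 3 and induction, every run with $\sigma'\ge\sigma$ has at least $N^*$ iterations. This proves 2).

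Now use $S_0$. At the early stations only case a) occurs, so the first six iterations follow the route without a jump. The first gives $T$ the mass $2/5$. The fourth has violation $8-\omega$ and $\eta_{ij}=20$, so it removes only $2/5-\omega/20$. Thus the run reaches $X^\circ$, up to $O(\omega)$, with $\beta_T=\omega/20>0$.

At this point $D_T^-=-4+s+2\varepsilon+O(\omega)>9$. By Lemma 1, the unique maximal violating pair is $(T,A_0)$. When $\beta_T$ arrives at zero, the violation is $s+O(\omega)>0$, so $S_0$ jumps. Since $\eta_{TA_0}=18$, the step has length $s/18+O(\omega)$ and ends at $z_0+w=X^*+O(\omega)$.

Now $\beta_T<0$, so (9) holds without exception. By Lemma 1 and (7),
$$v(\beta)\le8-\mu+O(\omega)<\tau.$$
The algorithm stops, which proves 1).

Finally, Lemma 3 allows arbitrary small perturbations. The proof of 1) needs in addition only that $\beta_T>0$ after four iterations, which is an open condition on the data. ■

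## IV. Upper Bounds on the Number of Iterations

Throughout this section the solver is $S_\tau$. Let $Q=1+\kappa C/\tau$, and let $v_0>\tau$ be the largest violation at the initial point.

*Theorem 2:* Assume (1). For every $\varepsilon>0$ and every feasible initial point, the following statements hold.

1) There is a rule for choosing $\tau$-violating pairs with which Algorithm 1 stops within $O(l^2Q+l\log(v_0/\tau))$ iterations.
2) Let $0<\theta\le1/2$. If $(1-\theta)\tau$-violating pairs may be chosen while the stopping test is unchanged, there is a rule that stops within $O(lQ/\theta+l\log(v_0/\tau))$ iterations.

The implied constants are absolute.

Both rules begin with the same first stage. It chooses a $\tau$-violating pair of largest gain, a criterion studied in [11], for
$$\lceil5l\log_2(v_0/\tau)+32l\kappa C/\tau\rceil$$
iterations. Its analysis adapts the decomposition arguments of [10], [12], [17]. Let $G=W(\beta)-\min W$.

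*Lemma 4:* By the end of the first stage, either the algorithm has stopped or $G<2\tau lC$.

*Proof:* Let $\beta^*$ be optimal and put $d=\beta^*-\beta$. By matching negative with positive entries, write $d$ as a sum of fewer than $l$ pair steps $d_r$ whose entries agree in sign with those of $d$. Each $d_r$ is feasible. Their lengths satisfy $t_r\le2C$ and $\sum_rt_r\le lC$.

Consider the function
$$U(d)=-g\cdot d-\varepsilon(\|\beta+d\|_1-\|\beta\|_1).$$
It is a sum of concave functions of single coordinates, each vanishing at zero. It is therefore subadditive on vectors that agree in sign, and
$$G\le U(d)\le\sum_rU(d_r).$$
In particular, $G\le v_0lC$ at the initial point.

Suppose $G\ge2\tau lC$. Then some $r$ satisfies $U(d_r)-\tau t_r\ge G/(2l)$. For this pair and $\alpha=\min\{1,G/(8l\kappa C^2)\}$,
$$\Gamma(\alpha t_r)-\tau\alpha t_r\ \ge\ \frac{\alpha G}{2l}-2\kappa C^2\alpha^2\ \ge\ \min\Big\{\frac G{4l},\frac{G^2}{32l^2\kappa C^2}\Big\}. \tag{10}$$
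By concavity, the pair is $\tau$-violating. The solver stops only where the slope is at most $\tau$, so its gain is at least $\Gamma(t)-\tau t$ for every feasible $t\ge0$. Hence the selected step gains at least the right side of (10).

Consequently, at most $1+4l+16\cdot2^{-k}l\kappa C/\tau$ iterations start with $2^k\le G/(2\tau lC)<2^{k+1}$. At most $\log_2(v_0/\tau)$ integers $k\ge0$ occur. Summing over them proves the lemma. ■

In the second stage, the first rule chooses any $\tau$-violating pair. The second rule chooses a $(1-\theta)\tau$-violating pair of two free variables if one exists, and a maximal violating pair otherwise. A preference for free variables already appears in [1], [18]. Here it is combined with a smaller tolerance for them.

Put $\Delta=\min\{C/2,\ \theta\tau/(2\kappa)\}$, taking $\theta=1/2$ for the first rule. A step is *long* if its length is at least $\Delta$.

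Every piece starts with slope above $\tau/2$, and $\kappa\Delta\le\tau/4$. A step that is not long must therefore end with one variable arriving at a breakpoint. That variable was free before the step, because $\Delta<C$. We call the step a *merge* if the other variable was also free, and a *swap* otherwise.

*Lemma 5:* In the second stage, the total length of all steps is at most $8lC$. There are $P\le16lQ/\theta$ long steps and at most $l+2P$ merges.

*Proof:* On each piece the slope is affine, starts above $\tau/2$ and stays nonnegative. A step of length $t$ thus gains at least $\tau t/4$, as in [2], [8]. Lemma 4 gives the bound on the total length, and $P\le8lC/\Delta\le16lQ/\theta$.

A long step increases the number of free variables by at most two, a swap preserves it, and a merge decreases it. This bounds the number of merges. ■

*Lemma 6:* With the first rule, the second stage has $O(l^2Q)$ swaps.

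*Proof:* Place a token on each free variable. A swap passes the token to the variable that becomes free. Any other step discards the tokens of its two variables and gives new tokens to those that are free afterwards. By Lemma 5, at most $2l+4P$ tokens are used, and at most $l$ exist at any time.

A token passed from a source to a sink lies less than $C/2$ above a breakpoint. It can therefore never be passed from a sink to a source later, and the converse holds in the same way. So all swaps of one token have the same direction.

The *position* of a token consists of the index and the sign of its variable. There are $2l$ positions. The violation in a swap is, up to a sign fixed for the token, the difference between the values $h_i^\pm$ at its old and new positions.

Suppose a token returns to a position after $n$ swaps. Let $\phi_0,\dots,\phi_n=\phi_0$ be the feature vectors it visits, and let $w_1,\dots,w_n$ be the weight vectors just before these swaps. When the violations are added, the terms involving the targets and $\varepsilon$ cancel. Hence
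$$n\tau<\Big|\sum_{r=1}^n(\phi_{r-1}-\phi_r)\cdot w_r\Big|
=\Big|\sum_{r=1}^{n-1}(\phi_r-\phi_0)\cdot(w_{r+1}-w_r)\Big|\le\kappa\Lambda,$$
where $\Lambda$ is the total length of all steps made between $w_1$ and $w_n$.

Split the walk of a token by repeatedly advancing to the last visit of its current position and then making one more swap. This gives fewer than $2l$ single swaps, together with closed walks that occupy disjoint time intervals. Summing over all tokens, the number of swaps is at most
$$2l(2l+4P)+l\cdot8lC\kappa/\tau=O(l^2Q).\qquad■$$

*Lemma 7:* With the second rule, the second stage never has three consecutive swaps.

*Proof:* A swap can occur only when a maximal violating pair is chosen. By (1), it changes each difference $g_a-g_b$ by less than $\kappa\Delta\le\theta\tau/2$.

Consider two consecutive swaps. By the symmetry $(\beta,y)\mapsto(-\beta,-y)$, we may assume that the first makes its sink $j$ free. Then $\beta_j$ is more than $C/2$ below the next breakpoint.

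Before this swap, $j$ minimized $D^+$. Afterwards,
$$D_j^+\le\min_kD_k^++\kappa\Delta.$$
Indeed, every finite $D_k^+$ other than that of the source changes only through $g_k$. For the source, the new $D^+$ equals the old $D^-$ plus the change in $g$, and the old $D^-$ exceeded the old $D_j^+$.

Let $(i',j')$ be the pair of the second swap. It is $\tau$-violating, so $(i',j)$ has violation above $\tau-\kappa\Delta$. In particular $i'\ne j$. Also $i'$ is not free, since otherwise the rule would have chosen two free variables. Thus the second swap moves $j'$ up to a breakpoint by less than $C/2$, which shows that $j'\ne j$.

After the second swap, $i'$ and $j$ are both free, and their violation exceeds $\tau-2\kappa\Delta\ge(1-\theta)\tau$. The next step, if there is one, is therefore not a swap. ■

*Proof of Theorem 2:* The first stage has $O(lQ+l\log(v_0/\tau))$ iterations. Lemmas 5 and 6 bound the second stage by $O(l^2Q)$ for the first rule. Lemmas 5 and 7 bound it by $3(l+3P)+2=O(lQ/\theta)$ for the second. ■

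## V. Consequences for Implementations

### A. Comparison of the Solvers

For a given training set, let $N_\sigma$ be the number of iterations in a shortest run of Algorithm 1 from zero with $S_\sigma$.

*Corollary 1:* Every training set satisfies $N_\infty\le3N_\tau$. In the parameter range of Theorem 1, the supremum of $N_\tau/N_0$ over training sets satisfying (1) and $\tau<v(0)\le2^l\tau$ is $\Theta(l^2\kappa C/\tau)$.

*Proof:* Each piece of a step of $S_\tau$ starts at a $\tau$-violating pair, so it is a valid iteration with $S_\infty$. This gives the first statement. The second follows from Theorem 1 with $\sigma=\tau$ and part 1) of Theorem 2. ■

Under optimal selection, the jumps retained by $S_\tau$ thus save at most a factor of three. A single jump that it suppresses can save a factor of the order of the entire worst-case iteration count.

### B. Selection Rules and Kernels

Theorem 1 applies to the rules of [9]–[11] once they are restricted to $\tau$-violating pairs, as the termination theorem of [8] requires. By Theorem 2, this restriction itself costs a factor of order $l$ in the worst case. These statements count iterations only. The first stage in Section IV inspects all pairs.

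The example also carries over to a Gaussian kernel $K$ of large width $R$. As $R\to\infty$, the positive semidefinite matrix
$$R^2\big(K(x_i,x_j)-K(x_i,0)-K(0,x_j)+1\big)$$
tends to $(x_i\cdot x_j)$, and the last three terms do not affect $W$ when $\sum_i\beta_i=0$. Hence the same iteration counts hold for sufficiently large $R$, with $C$ replaced by $R^2C$.

### C. The Published Pseudo-Code

Our results on $S_\tau$ concern Algorithm 3 as specified in [8, Section IV]. The pseudo-code in [8, Fig. 6] differs from it, even when $\tau<\varepsilon$.

Consider the seventh iteration of our example, omitting terms of order $\omega$. Line 3 of the code computes $2\varepsilon+s$, and line 5 sets $\beta_T=(\tau-2\varepsilon-s)/18$. Lines 12–13 add $(2\varepsilon-\tau)/18$, which gives $\beta_T=-s/18$. The code therefore jumps although the slope beyond the kink is $s<\tau$, whereas Algorithm 3 stops at zero.

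## VI. Conclusion

In the parameter range of Theorem 1, and for initial violation at most $2^l\tau$, the best worst-case iteration bound attainable under the two conditions of [8] is $\Theta(l^2\kappa C/\tau)$. This order can be necessary on a problem that the exact solver finishes in seven iterations. Admitting pairs with violation above $\tau/2$ reduces the bound to $O(l\kappa C/\tau)$.

The example uses $\Theta(l)$ input dimensions, and its margin $\mu$ is exponentially small in $l$. It does not predict behavior on typical data. Two questions remain: whether the same lower bound holds in a fixed input dimension, and how the optimal iteration count passes from order $lQ$ to order $l^2Q$ as $\theta$ tends to zero.

## References

[1] J. C. Platt, "Fast training of support vector machines using sequential minimal optimization," in *Advances in Kernel Methods*. Cambridge, MA: MIT Press, 1998.

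[2] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

[3] N. Takahashi and T. Nishi, "Rigorous proof of termination of SMO algorithm for support vector machines," *IEEE Trans. Neural Networks*, vol. 16, no. 3, pp. 774–776, 2005.

[4] G. W. Flake and S. Lawrence, "Efficient SVM regression training with SMO," *Machine Learning*, vol. 46, pp. 271–290, 2002.

[5] S. K. Shevade, S. S. Keerthi, C. Bhattacharyya, and K. R. K. Murthy, "Improvements to the SMO algorithm for SVM regression," *IEEE Trans. Neural Networks*, vol. 11, no. 5, pp. 1188–1193, 2000.

[6] C.-C. Chang and C.-J. Lin, "LIBSVM: A library for support vector machines," *ACM Trans. Intelligent Systems and Technology*, vol. 2, no. 3, art. 27, 2011.

[7] S.-P. Liao, H.-T. Lin, and C.-J. Lin, "A note on the decomposition methods for support vector regression," *Neural Computation*, vol. 14, pp. 1267–1281, 2002.

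[8] N. Takahashi, J. Guo, and T. Nishi, "Global convergence of SMO algorithm for support vector regression," *IEEE Trans. Neural Networks*, vol. 19, no. 6, pp. 971–982, 2008.

[9] R.-E. Fan, P.-H. Chen, and C.-J. Lin, "Working set selection using second order information for training support vector machines," *J. Machine Learning Research*, vol. 6, pp. 1889–1918, 2005.

[10] D. Hush, P. Kelly, C. Scovel, and I. Steinwart, "QP algorithms with guaranteed accuracy and run time for support vector machines," *J. Machine Learning Research*, vol. 7, pp. 733–769, 2006.

[11] T. Glasmachers and C. Igel, "Maximum-gain working set selection for SVMs," *J. Machine Learning Research*, vol. 7, pp. 1437–1466, 2006.

[12] N. List and H. U. Simon, "General polynomial time decomposition algorithms," *J. Machine Learning Research*, vol. 8, pp. 303–321, 2007.

[13] N. List and H. U. Simon, "SVM-optimization and steepest-descent line search," in *Proc. 22nd Conference on Learning Theory*, 2009.

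[14] W.-C. Kao, K.-M. Chung, C.-L. Sun, and C.-J. Lin, "Decomposition methods for linear support vector machines," *Neural Computation*, vol. 16, pp. 1689–1704, 2004.

[15] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," in *Advances in Neural Information Processing Systems 28*, 2015.

[16] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv:2307.01169, 2023.

[17] P. Tseng and S. Yun, "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization," *J. Optimization Theory and Applications*, vol. 140, pp. 513–535, 2009.

[18] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy, "Improvements to Platt's SMO algorithm for SVM classifier design," *Neural Computation*, vol. 13, pp. 637–649, 2001.
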